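# FINAL-MODEL PRIVACY FROM ONE HALF-LIFE: A SHORT PROOF FOR PROXIMAL-ANCHORED DP-SGD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Composition gives DP-SGD a Rényi differential privacy (RDP) bound that grows with the horizon $T$. A recent paper shows that the final model of proximal-anchored DP-SGD has a $T$-independent bound when its propagation factors decay on every interval, at rate $\gamma$ and with allowance $B$. We give a short, self-contained proof of that theorem. If every $N$ consecutive factors have product at most $1/2$, the final model is a post-processing of $N$ Gaussian mechanisms with doubled sensitivity. The proof uses a clipped shift of the noise and one pairing inequality. It needs no shifted divergence, Wasserstein distance, or optimized schedule. It also replaces the factor $4e^{2B}/(1-e^{-\gamma})$ by $4\lceil (B+\log 2)/\gamma\rceil$, which is never larger and is optimal within a factor of 8.

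## 1 INTRODUCTION

A fine-tuned model can reveal the records on which it was trained. DP-SGD limits this leakage by clipping gradients and adding Gaussian noise (Abadi et al., 2016). Its usual analysis composes the costs of all updates (Mironov, 2017), as though every iterate were published. Privacy amplification by iteration (PABI) gives smaller bounds when only the last iterate is visible (Feldman et al., 2018).

The paper *Final-Model Privacy for Proximal-Anchored DP-SGD* (Anonymous, 2027), which we call the source paper, allows individual updates to be expansive. Its main result, Theorem 2 there, gives an epoch-independent RDP bound under a decay condition on intervals of updates. The proof first establishes a causal certificate through shifted Rényi divergences. It then builds a shift schedule that ends exactly at zero, estimates its cost, and transfers it to sparse access patterns.

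We ask the following question:

*Can the epoch-independent bound be proved, with its stated constant, without transport arguments and without fitting a schedule to the propagation factors?*

Two observations give a positive answer.

▷ We push one run toward the other by clipping the difference of their updates. A clipped push cannot overshoot, so it suffices to choose caps that are large enough.

▷ We cap the push at twice the sensitivity and use it only during the last half-life of training. One half cancels the new discrepancies. The other half removes all older ones, whose total weight is at most that of the last half-life.

Our contributions are as follows.

- We prove the source paper's main theorem at full strength (Theorem 3), together with the causal certificate on which it rests (Theorem 1). The only privacy result this proof imports is data processing.
- We obtain it from a half-life bound (Theorem 2), which has a weaker hypothesis and improves the dependence on $B$ from exponential to linear.
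- We recover the source paper's adaptive guarantee (Theorem 4) and show that the new bound has the correct order (Proposition 1).

## 2 PRELIMINARIES

### 2.1 NOTATION

A dataset $D=(z_1,\dots,z_n)$ has $n$ public slots, each holding a record or the empty symbol $\emptyset$, whose loss is zero. Datasets are *neighbors*, $D\sim D'$, if they agree outside one slot $i^\star$ and exactly one of them is empty there. Updates are indexed by $t=0,\dots,T-1$ and use public batches $S_t$ of size $b$. Put $I_t=\mathbf 1\{i^\star\in S_t\}$.

Norms are Euclidean, $[x]_+=\max\{x,0\}$, and empty products equal 1. For $R\ge0$, let $\mathrm{clip}_R$ be the projection onto the centered ball of radius $R$. Then

$$\|\mathrm{clip}_R(v)\|\le R,\qquad \|v-\mathrm{clip}_R(v)\|=[\|v\|-R]_+. \tag{1}$$

### 2.2 DIFFERENTIAL PRIVACY

Fix $\alpha>1$. For laws $P,Q$ with densities $p,q$, the Rényi divergence is

$$D_\alpha(P\|Q)=\frac1{\alpha-1}\log\int p^\alpha q^{1-\alpha}. \tag{2}$$

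A mechanism is $(\alpha,\rho)$-RDP when this divergence is at most $\rho$ for its outputs on all neighbors. *Data processing* states that applying the same measurable map to $P$ and $Q$ does not increase $D_\alpha$ (van Erven & Harremoës, 2014). If $p_s$ is the density of $\mathcal N(0,s^2I_d)$, completing the square gives

$$\int p_s(y-\mu)^\alpha\,p_s(y)^{1-\alpha}\,dy=\exp\frac{\alpha(\alpha-1)\|\mu\|^2}{2s^2}. \tag{3}$$

Only Theorem 4 also uses *adaptive composition*: if one mechanism is $(\alpha,\rho_1)$-RDP and a second is $(\alpha,\rho_2)$-RDP for each fixed output of the first, the pair is $(\alpha,\rho_1+\rho_2)$-RDP (Mironov, 2017, Proposition 1).

## 3 RELATED WORK

### 3.1 PRIVACY AMPLIFICATION BY ITERATION

Feldman et al. (2018) introduced shifted Rényi divergences, and the proof of their Lemma 20 already splits a displacement by clipping. Altschuler & Talwar (2022) obtained horizon-independent bounds by spending shifts in a final window. Chien & Li (2025) track the distance between the runs before that window, and Bravo et al. (2025) optimize shifts under a modulus of continuity.

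The source paper also uses a constant shift on a final window, at a level computed from the propagation factors. The recursion (8) below appears in its Appendix A.5, as a device for handling sparse access. We keep the final window and use that recursion from the start.

### 3.2 COUPLING BY CHANGE OF MEASURE

Forcing two processes to meet by adding a drift, and paying for the drift by a change of measure, is due to Arnaudon et al. (2006). Altschuler & Chewi (2023; 2024) developed discrete-time versions. Bertazzi et al. (2025) use an auxiliary process to bound the privacy loss of a diffusion's final value. The closest argument is the shifted interpolation of Bok et al. (2024), which removes shifted divergences from PABI and is exact for strongly convex gradient descent.

Our proof of Theorem 1 is a variant of this method, with clipping in place of interpolation weights, and we claim no novelty for the coupling principle. Our contribution is the doubled cap and pairing argument of Theorem 2, which we have not seen in earlier work.

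## 4 CERTIFICATION FRAMEWORK

This section recalls the mechanism and states the bounds. Appendix A contains their complete proofs.

### 4.1 DP PROXIMAL-ANCHORED SGD

The mechanism is that of the source paper. The model is $\theta=\theta_0+\mathsf S\phi$ for a public linear map $\mathsf S$. The state $\phi$ starts at $\phi_0=0$ and lies in a closed convex set $\mathcal K\subseteq\mathbb R^d$ containing $\phi_0$. The projection $\Pi$ onto $\mathcal K$ is 1-Lipschitz.

Let $v_z$ be the gradient of record $z$ with respect to $\phi$, clipped to norm $C>0$. It is assumed measurable, and $v_\emptyset=0$. For public $\tau_t>0$, $R_t\ge0$, $\kappa_t\in[0,1]$, and reference states $\bar\phi_t$, define

$$\begin{aligned}\bar v_{t,z}(\phi)&=\mathbb E\,v_z(\phi+\tau_tU),\qquad U\sim\mathcal N(0,I_d),\\ g_t^D(\phi)&=\frac1b\sum_{i\in S_t}\Big[\bar v_{t,z_i}(\phi)+\kappa_t\,\mathrm{clip}_{R_t}\big(v_{z_i}(\bar\phi_t)-\bar v_{t,z_i}(\bar\phi_t)\big)\Big].\end{aligned} \tag{4}$$

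Take public $\eta_t,\sigma_t>0$ and $\lambda_t\ge0$, and put $s_t=\eta_t\sigma_t$. With independent $\zeta_t\sim\mathcal N(0,I_d)$, training performs

$$\phi_{t+1}=\Pi\big(m_t^D(\phi_t)+s_t\zeta_t\big),\qquad m_t^D(\phi)=(1-\eta_t\lambda_t)\phi-\eta_tg_t^D(\phi). \tag{5}$$

Write $\mathcal M(D)$ for the law of $\theta_0+\mathsf S\phi_T$, and set

$$L_t=\frac C{\tau_t}\sqrt{\frac2\pi},\quad c_t=|1-\eta_t\lambda_t|+\eta_tL_t,\quad a_t=\frac{\eta_t(C+\kappa_tR_t)}b,\quad e_\star=\max_{t<T}a_t. \tag{6}$$

**Lemma 1** (Update-map bound)**.** *For all $D\sim D'$ and $x,x'\in\mathbb R^d$,*

$$\|m_t^D(x)-m_t^{D'}(x')\|\le c_t\|x-x'\|+a_tI_t. \tag{7}$$

Theorems 1–3 use nothing else about the maps. They hold for any measurable maps satisfying (7) with $c_t,a_t\ge0$. From now on, $D\sim D'$ is an arbitrary neighboring pair.

### 4.2 FINAL-MODEL PRIVACY CERTIFICATE

Given caps $u_t\ge0$, define the gaps

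$$h_0=0,\qquad h_{t+1}=[c_th_t+a_tI_t-u_t]_+. \tag{8}$$

**Theorem 1** (Capped-shift certificate)**.** *If $h_T=0$, then*

$$D_\alpha\big(\mathcal M(D)\|\mathcal M(D')\big)\le\frac\alpha2\sum_{t<T}\frac{u_t^2}{s_t^2}. \tag{9}$$

The source paper calls a schedule feasible when $h_T=0$ and the bracket in (8) is never negative. Minimizing (9) over those schedules gives the first inequality of its Theorem 1. The feasible choice $u_t=a_tI_t$ gives the second.

### 4.3 AN EPOCH-INDEPENDENT CERTIFICATE

Assume now that $\eta_t=\eta$ and $\sigma_t=\sigma$. Call an integer $N\ge1$ a *half-life* if every product of $N$ consecutive factors among $c_0,\dots,c_{T-1}$ is at most $1/2$. The condition is vacuous when $N>T$.

**Theorem 2** (Half-life certificate)**.** *If $N$ is a half-life, then*

$$D_\alpha\big(\mathcal M(D)\|\mathcal M(D')\big)\le\frac{\alpha e_\star^2}{2\eta^2\sigma^2}\min\{T,4N\}. \tag{10}$$

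The source paper assumes that, for some $B\ge0$ and $\gamma>0$,

$$\prod_{t=j}^{k-1}c_t\le e^{B-\gamma(k-j)}\qquad(0\le j<k\le T). \tag{11}$$

This makes $N_\star=\lceil(B+\log2)/\gamma\rceil$ a half-life.

**Theorem 3** (Epoch-independent certificate)**.** *Under (11), for every access pattern,*

$$D_\alpha\big(\mathcal M(D)\|\mathcal M(D')\big)\le\frac{\alpha e_\star^2}{2\eta^2\sigma^2}\min\{T,4N_\star\}\le\frac{\alpha e_\star^2}{2\eta^2\sigma^2}\min\Big\{T,\frac{4e^{2B}}{1-e^{-\gamma}}\Big\}. \tag{12}$$

The outer inequality is the main theorem of the source paper.

## 5 CERTIFICATION-ADAPTIVE TRAINING

### 5.1 MONITORING AND ANCHOR SELECTION

The source paper's adaptive algorithm first draws bits $Z_t=\mathbf 1\{\|g_t^D(\phi_0)\|+\xi_t\ge\omega\}$ at public checkpoints $t\in\mathcal Q$. The threshold $\omega$ is public, and the $\xi_t\sim\mathcal N(0,\sigma_{\mathrm m}^2)$ are independent of each other and of the training noise.

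Fix $B\ge0$ and $\gamma>0$, and start from $H_0=0$. Training stops before update $t$ if $\eta L_t>e^{B-H_t-\gamma}$. Otherwise it chooses $\lambda_t$ and updates $H_t$ so that

$$[1+\eta L_t-e^{B-H_t-\gamma}]_+\le\eta\lambda_t\le1,\qquad H_{t+1}=[H_t+\log c_t+\gamma]_+. \tag{13}$$

We allow any such choice that depends only on the bits and public quantities. This includes the rule in the source paper's Algorithm 2.

### 5.2 JOINT PRIVACY GUARANTEE

**Theorem 4** (Adaptive certificate)**.** *The bits and the final model are jointly $(\alpha,\rho)$-RDP with*

$$\rho=\frac{\alpha}{2\sigma_{\mathrm m}^2}\sum_{t\in\mathcal Q}\frac{a_t^2}{\eta^2}+\frac{\alpha e_\star^2}{2\eta^2\sigma^2}\min\{T,4N_\star\}. \tag{14}$$

Bounding the sum by $|\mathcal Q|$ times its largest term and using (12) gives Theorem 3 of the source paper.

## 6 COMPARISON

### 6.1 THE TWO PROOFS

The only earlier proof of the main theorem known to us is the source paper's. The table lists what each step requires.

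| Step | Source paper | This paper |
|---|---|---|
| Compare output laws | Shifted divergence, $W_\infty$ witnesses, cited shift-reduction lemma | Data processing and (3) |
| Choose the shifts | Ratio of two sums of propagation weights | The constant $2e_\star$ |
| Close the gap | Formula and sign check for each gap in the window | One pairing inequality |
| Bound the cost | Double geometric sum, then calculus for $y/(1-e^{-y})^2$ | Bernoulli's inequality |
| Allow sparse access | Second schedule and a domination induction | $a_tI_t\le e_\star$ |

Substituting shifted interpolation (Bok et al., 2024) into the source proof would shorten the first row. The other four would remain, because the closed-form bounds of Bok et al. assume a single Lipschitz constant at most 1.

### 6.2 THE TWO BOUNDS

For $B=2$ and $\gamma=0.01$, the factor $4e^{2B}/(1-e^{-\gamma})$ is about $21{,}949$, whereas $4N_\star=1{,}080$. Only a constant factor remains to be gained.

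**Proposition 1** (Sharpness)**.** *Fix $B\ge0$ and $\gamma>0$. If $D_\alpha(\mathcal M(D)\|\mathcal M(D'))\le K\alpha e_\star^2/(2\eta^2\sigma^2)$ for all horizons and all instances of (5) satisfying (11), then $K\ge N_\star/2$.*

## 7 CONCLUSION

The final model of proximal-anchored DP-SGD costs no more privacy than one half-life of Gaussian mechanisms with doubled sensitivity. This proves the epoch-independent certificate and gives its correct dependence on $B$ and $\gamma$. As in the source paper, the guarantee concerns the exact expectation in (4) and does not cover its finite-probe approximation.

## A PROOFS FOR THE CERTIFICATION FRAMEWORK

This appendix is the entire proof of the main theorem. We verify the map bound, then prove the three certificates in order.

### A.1 PROOF OF LEMMA 1

**Lemma 1** (restated)**.** *The maps in (5) satisfy (7).*

*Proof.* We use the standard $L^1$ estimate for randomized smoothing (cf. Duchi et al., 2012). Let $r=\|x-x'\|$, $\tau=\tau_t$, and $G\sim\mathcal N(0,1)$. The function $p_\tau(\cdot-x)-p_\tau(\cdot-x')$ has integral zero and is positive exactly at points closer to $x$ than to $x'$. Hence

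$$\|\bar v_{t,z}(x)-\bar v_{t,z}(x')\|\le C\int|p_\tau(y-x)-p_\tau(y-x')|\,dy=2C\Pr\Big(|G|\le\frac r{2\tau}\Big)\le L_tr.$$

The correction in (4) does not depend on the state. So $g_t^D$ is $L_t$-Lipschitz and $m_t^D$ is $c_t$-Lipschitz.

Each summand in (4) has norm at most $C+\kappa_tR_t$ and vanishes for an empty slot. Thus $\|m_t^D(x')-m_t^{D'}(x')\|\le a_tI_t$, and the triangle inequality gives (7). □

### A.2 PROOF OF THEOREM 1

**Theorem 1** (restated)**.** *If the gaps (8) end at $h_T=0$, then (9) holds.*

*Proof.* For any $y=(y_0,\dots,y_{T-1})\in(\mathbb R^d)^T$, start from $x_0=x_0'=\phi_0$ and set

$$\begin{aligned}\mu_t&=\mathrm{clip}_{u_t}\big(m_t^D(x_t)-m_t^{D'}(x_t')\big),\\ x_{t+1}&=\Pi\big(m_t^D(x_t)+y_t-\mu_t\big),\qquad x_{t+1}'=\Pi\big(m_t^{D'}(x_t')+y_t\big).\end{aligned}$$

Here $\mu_t$ is a measurable function of $y_0,\dots,y_{t-1}$. Since $\Pi$ is 1-Lipschitz, (1) and (7) give

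$$\|x_{t+1}-x_{t+1}'\|\le\big[c_t\|x_t-x_t'\|+a_tI_t-u_t\big]_+.$$

By induction, $\|x_t-x_t'\|\le h_t$. Therefore $x_T=x_T'$ for every $y$. Call this common value $F(y)$.

Let $P$ be the law of $y$ generated by $y_t=\mu_t+s_t\zeta_t$, and let $Q$ be the law generated by $y_t=s_t\zeta_t$. Under $P$, the sequence $x_t$ is the run (5) on $D$. Under $Q$, the sequence $x_t'$ is the run on $D'$. So the single map $\theta_0+\mathsf SF$ sends $P$ to $\mathcal M(D)$ and $Q$ to $\mathcal M(D')$.

By data processing, it remains to bound $D_\alpha(P\|Q)$. Integrate $y_{T-1},\dots,y_0$ in that order, using (3) and $\|\mu_t\|\le u_t$ each time:

$$e^{(\alpha-1)D_\alpha(P\|Q)}=\int\prod_{t<T}p_{s_t}(y_t-\mu_t)^\alpha\,p_{s_t}(y_t)^{1-\alpha}\,dy\le\prod_{t<T}\exp\frac{\alpha(\alpha-1)u_t^2}{2s_t^2}.$$

Taking logarithms gives (9). □

### A.3 PROOF OF THEOREM 2

**Theorem 2** (restated)**.** *Every half-life $N$ satisfies (10).*

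*Proof.* The caps $u_t=e_\star$ keep every gap at zero and give the bound with $T$. We may therefore assume $N<T$. Take $u_t=2e_\star$ on the last $N$ updates and $u_t=0$ before them. These caps cost $4N\alpha e_\star^2/(2\eta^2\sigma^2)$ in (9), so we need only show $h_T=0$.

Suppose $h_T>0$. During the last $N$ updates a zero gap stays zero, so the bracket in (8) is positive at each of them. Before that it is nonnegative because $u_t=0$. The recursion is thus linear throughout, and with $w_t=c_{t+1}\cdots c_{T-1}$,

$$h_T=\sum_{t<T}w_t(a_tI_t-u_t)\le e_\star\Big(2\sum_{t<T-N}w_t-\sum_{t<T}w_t\Big).$$

Pair each $t<T-N$ with $t+N$. The half-life condition gives

$$2w_t=2c_{t+1}\cdots c_{t+N}\,w_{t+N}\le w_{t+N}.$$

Summing shows $2\sum_{t<T-N}w_t\le\sum_{t<T}w_t$. Hence $h_T\le0$, a contradiction. □

### A.4 PROOF OF THEOREM 3

**Theorem 3** (restated)**.** *Condition (11) implies (12).*

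*Proof.* The integer $N_\star$ is the least $N$ with $e^{\gamma N}\ge2e^B$. It is a half-life by (11), so Theorem 2 gives the first inequality.

For the second, let $N=\lfloor e^{2B}/(1-e^{-\gamma})\rfloor$. Rounding down loses less than $1\le e^{2B}$, so

$$N\ge\frac{e^{2B}}{1-e^{-\gamma}}-e^{2B}=\frac{e^{2B}}{e^\gamma-1}.$$

Bernoulli's inequality now gives

$$e^{\gamma N}\ge1+N(e^\gamma-1)\ge1+e^{2B}\ge2e^B.$$

Thus $N_\star\le N\le e^{2B}/(1-e^{-\gamma})$. □

## B PROOF OF THE ADAPTIVE GUARANTEE

**Theorem 4** (restated)**.** *The joint output is $(\alpha,\rho)$-RDP with $\rho$ as in (14).*

*Proof.* By Appendix A.1, the statistic $\|g_t^D(\phi_0)\|$ changes by at most $a_t/\eta$ between neighbors. Equation (3), independence, and data processing bound the cost of the bits by the first term of (14).

Fix the bits. The anchors and the stopping time are then deterministic and common to both runs. At each completed update, (13) gives

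$$0<c_t=1-\eta\lambda_t+\eta L_t\le e^{B-H_t-\gamma},$$

so $0\le H_{t+1}\le B$. It also gives $\log c_t+\gamma\le H_{t+1}-H_t$. Summing over $j\le t<k$ yields (11) for the completed updates.

Theorem 3 bounds their cost by the second term of (14), and the cost is zero if no update is made. Adaptive composition adds the two terms. □

## C PROOF OF SHARPNESS

**Proposition 1** (restated)**.** *Any horizon-independent factor $K$ valid under (11) is at least $N_\star/2$.*

*Proof.* Take $d=n=b=1$, $\mathcal K=\mathbb R$, $\theta_0=0$, $\mathsf S=1$, and $\kappa_t=0$. Let $D$ hold one record with loss $-C\theta$, and let $D'$ be empty. Choose $\tau_t$ so that $\eta L_t=\epsilon\in(0,e^{-\gamma})$.

Put $k=\lfloor B/\gamma\rfloor$ and take $T>k$. Choose $\eta\lambda_t\in[0,1]$ so that $c_t=1$ on the last $k$ updates and $c_t=e^{-\gamma}$ on the others. Then (11) holds, and

$$m_t^D(x)=(c_t-\epsilon)x+e_\star,\qquad m_t^{D'}(x)=(c_t-\epsilon)x.$$

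Let $\tilde w_t=\prod_{j=t+1}^{T-1}(c_j-\epsilon)\in(0,1]$. The outputs are Gaussian with common variance $\eta^2\sigma^2\sum_t\tilde w_t^2$, and their means differ by $e_\star\sum_t\tilde w_t$. By (3),

$$K\ge\frac{(\sum_t\tilde w_t)^2}{\sum_t\tilde w_t^2}\ge\sum_t\tilde w_t.$$

Letting $\epsilon\to0$ and then $T\to\infty$ gives $K\ge k+1/(1-e^{-\gamma})$. Finally, Appendix A.4 with $B=0$ gives $\lceil(\log2)/\gamma\rceil\le1/(1-e^{-\gamma})$. Hence

$$N_\star\le k+1+\frac1{1-e^{-\gamma}}\le2K.\qquad\square$$
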